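# Bookings in active gas networks: tractable cases and the hardness caused by one compressor on a cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

A booking in the European entry-exit gas market is feasible if the network operator can transport every balanced load flow within the booked capacities. For networks with compressors and control valves, the known characterizations lead to mixed-integer or bilevel problems and assume that no such active element lies on a cycle. We study the complexity of the problem with and without this assumption. Under the assumption, and for elements with flow thresholds and monotone, possibly nonlinear operating ranges, a dynamic program reduces the problem to polynomially many problems on passive subnetworks. If the ranges bound the difference or the ratio of the potentials, this yields polynomial-time algorithms for linear flows, and for Weymouth flows with a fixed number of cycles. Both cases become coNP-hard once a single compressor may lie on a cycle, even if the network has no other cycle. Finally, for Weymouth flows, the problem is $\Pi_2^p$-hard on networks of bounded treewidth with one entry, one exit, and one compressor as the only active element. Thus, already these networks admit no efficiently computable single-level reformulation with polynomial constraints unless $\Sigma_2^p\subseteq\exists\mathbb R$. Both hardness results use binary encoded data.

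**Keywords** Gas networks · Bookings · Active elements · Bilevel optimization · Computational complexity

**Mathematics Subject Classification** 90B10 · 90C35 · 90C39 · 90C60

## 1 Introduction

In the European entry-exit gas market, traders book capacities at the nodes of a network and later nominate the amounts that they actually inject or withdraw. The transmission system operator (TSO) may only accept a booking if every balanced nomination within these capacities can be transported. Compressors and control valves can be set after the nomination is known. Validating a booking is therefore a problem of the form "for every nomination there is a control".

For passive networks, i.e., networks of pipes only, much is known. Labbé et al. (2020) characterize feasible bookings by the maximum potential differences between pairs of nodes. They obtain polynomial-time algorithms for linear flows and for trees; for trees, see also Robinius et al. (2019). Labbé et al. (2021) give such an algorithm for Weymouth flows on a single cycle, and Thürauf (2022) proves that the problem is coNP-hard on general passive networks.

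Plein et al. (2022) add active elements that can only be operated if their flow exceeds a threshold. They show that the passive characterization then fails, that more flow need not be harder to transport, and that the set of feasible nominations can be disconnected. They formulate a bilevel model and reduce it to single-level mixed-integer problems, assuming, like Aßmann et al. (2019), that no active element lies on a cycle. Under the same assumption, Rolsing and Thürauf (2026) characterize robust feasibility in network design by polynomially many mixed-integer nonlinear bilevel problems. These approaches do not give polynomial-time algorithms, even for trees. Plein et al. ask for problem-specific algorithms, for more general models of active elements, and for methods that do not restrict their location. The restriction matters in their case study, where one compressor of the GasLib-40 network has to be replaced by a pipe.

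We address these three questions. First, we show that active elements outside of cycles add no combinatorial difficulty. For a class of monotone elements that includes ratio and power limits, polynomially many flow values suffice to find a worst-case nomination by dynamic programming (Theorem 3.4). This gives the polynomial cases in the first three rows of Table 1. They cover all instances in the study of Plein et al., although the exponent for Weymouth flows grows with the number of cycles.

Second, the assumption cannot be relaxed by even one element. One compressor on the only cycle makes the problem coNP-hard for both pipe laws (Theorem 4.1). For Weymouth flows on networks with many cycles, a single compressor makes it $\Pi_2^p$-hard (Theorem 5.4). In these instances, the traders choose one real number and the TSO answers with one real number. The quantifier alternation is nevertheless as hard as in quantified Boolean formulas.

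**Table 1** Overview of the results. Affine and additive elements are defined in Sect. 2; the additive model is that of Plein et al. (2022)

| Pipe law | Active elements | Network | Result |
|---|---|---|---|
| linear | affine, none on a cycle | arbitrary | in P (Theorem 3.6) |
| Weymouth | affine, none on a cycle | fixed cycle rank | in P (Theorem 3.6) |
| Weymouth | affine, none on a cycle | fixed cycle rank per block | violation up to $\varepsilon$ in time polynomial in the input and $\log(1/\varepsilon)$ (Theorem 3.6) |
| either | additive, one on a cycle | one cycle | coNP-hard (Theorem 4.1) |
| Weymouth | one additive compressor | one entry, one exit, bounded treewidth | $\Pi_2^p$-hard (Theorem 5.4) |
| linear | additive, fixed number | arbitrary | in P (Proposition 5.6) |

Section 2 introduces the model. Section 3 treats active elements outside of cycles. The two hardness results are proved in Sects. 4 and 5, and Sect. 6 lists open questions.

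## 2 Problem description

We use the setting of Plein et al. (2022) with a larger class of active elements. The network is a weakly connected directed graph $G=(V,A)$ without loops. Cycles and blocks refer to the underlying undirected multigraph; a block is a bridge or a maximal 2-connected subgraph. The *cycle rank* of $G$ is $|A|-|V|+1$. The nodes are entries, exits, or inner nodes, for which we set $\sigma_u=1$, $-1$, or $0$, respectively. The arcs are pipes $A_{\rm pipe}$, compressors $A_{\rm cm}$, or control valves $A_{\rm cv}$. The latter two kinds are the *active elements*. All numerical input is rational and encoded in binary.

**Definition 2.1** A *booking* is a vector $b\ge 0$ indexed by $V$ that vanishes on the inner nodes. Its set of *nominations* is
$$N(b):=\Big\{\ell\in\mathbb R^V:\ 0\le \ell\le b,\ \sum_{u\in V}\sigma_u\ell_u=0\Big\}.$$

Each node has potential bounds $0<\pi_u^-\le\pi_u^+$, and each pipe has a coefficient $\Lambda_a>0$. The pipe law is either *linear*, $\varphi(q)=q$, or the *Weymouth* law, $\varphi(q)=q|q|$.

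**Definition 2.2** An active element $a$ has a flow threshold $m_a$ and a range function $F_a:\mathbb R\times(m_a,\infty)\to\mathbb R$ with $F_a(p,q)\ge p$.

- It is *monotone* if $F_a$ is nondecreasing in $p$ and if, in $q$, it is nonincreasing for a compressor and nondecreasing for a control valve.
- It is *affine* if $F_a(p,q)=p+\Delta_a^++\gamma_a\max\{p,0\}$ with $\Delta_a^+,\gamma_a\ge0$.
- It is *additive* if it is affine with $\gamma_a=0$.

Affine elements are monotone and include bounds on the compression ratio. A compressor with $m_a\ge0$ and a power limit, given by $F_a(p,q)=p\min\{\gamma,(1+P/q)^\kappa\}$ for $p\geq 0$ and $F_a(p,q)=p$ for $p<0$, is monotone as well if $\gamma\ge1$ and $P,\kappa>0$.

**Definition 2.3** A nomination $\ell$ is *feasible* if there are flows $q$ and potentials $\pi$ with
$$\sum_{a\in\delta^{\rm out}(u)}q_a-\sum_{a\in\delta^{\rm in}(u)}q_a=\sigma_u\ell_u,\qquad u\in V,\tag{1a}$$
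$$\pi_u-\pi_v=\Lambda_a\varphi(q_a),\qquad a=(u,v)\in A_{\rm pipe},\tag{1b}$$
$$\pi_u\le\pi_v\le F_a(\pi_u,q_a)\ \text{ if } q_a>m_a,\quad \pi_u=\pi_v\ \text{ otherwise},\qquad a=(u,v)\in A_{\rm cm},\tag{1c}$$
$$\pi_v\le\pi_u\le F_a(\pi_v,q_a)\ \text{ if } q_a>m_a,\quad \pi_u=\pi_v\ \text{ otherwise},\qquad a=(u,v)\in A_{\rm cv},\tag{1d}$$
$$\pi_u^-\le\pi_u\le\pi_u^+,\qquad u\in V.\tag{1e}$$
A booking $b$ is *feasible* if all nominations in $N(b)$ are feasible.

In a connected passive network, every vector $d$ of net injections with $\sum_u d_u=0$ is realized by flows and potentials satisfying (1b). The flows and potential differences are unique and depend continuously on $d$, since the flows minimize a strictly convex energy (Maugis 1977; Collins et al. 1978). We also need the following known comparison principle; see Vuffray et al. (2015).

**Lemma 2.4** *Let $\pi,\tilde\pi$ be potentials of a connected passive network for injections $d,\tilde d$, and let $t$ be a node. If $\tilde d_v\ge d_v$ for all $v\ne t$, then $\tilde\pi_v-\tilde\pi_t\ge\pi_v-\pi_t$ for all $v$.*

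**Proof** Normalize $\pi_t=\tilde\pi_t=0$ and suppose that $S=\{v:\tilde\pi_v<\pi_v\}$ is nonempty. Since $t\notin S$, some pipe joins $S$ to its complement. Every such pipe carries strictly less flow out of $S$ under $\tilde\pi$ than under $\pi$. Thus $\sum_{v\in S}\tilde d_v<\sum_{v\in S}d_v$, a contradiction. □

## 3 Active elements outside of cycles

Throughout this section, all active elements are monotone and the following holds.

**Assumption 1** No active element lies on a cycle of $G$.

Every block is then either passive or a single active element.

### 3.1 A characterization of feasible nominations

Fix a nomination $\ell$. Deleting the arcs of a block $B$ leaves one component $C^B_v$ for each node $v$ of $B$. A flow satisfies (1a) if and only if its restriction to every block $B$ has net outflow $\sum_{u\in C^B_v}\sigma_u\ell_u$ at every node $v$ of $B$. For one direction, sum (1a) over $C_v^B$. For the other, use that $\ell$ is balanced and that the sets $V\setminus C_v^B$, for the blocks $B$ containing $v$, partition $V\setminus\{v\}$. Hence $\ell$ determines all flows, and all potential differences within each passive block.

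Let $a$ be an active element with end nodes $s,t$, and let $x$ be the flow from $s$ to $t$. Put
$$f_{st}(p,x):=\begin{cases}F_a(p,x),&\text{if } a=(s,t)\in A_{\rm cm}\text{ and }x>m_a,\\ F_a(p,-x),&\text{if } a=(t,s)\in A_{\rm cv}\text{ and }-x>m_a,\\ p,&\text{otherwise.}\end{cases}$$
Constraint (1c) or (1d) for $a$ is equivalent to
$$\pi_t\le f_{st}(\pi_s,x)\quad\text{and}\quad \pi_s\le f_{ts}(\pi_t,-x).\tag{2}$$
The function $f_{st}$ is nondecreasing in $p$ and satisfies $f_{st}(p,x)\ge p$. It is nonincreasing in $x$ unless $a=(s,t)$ is a compressor. In that case, it is nonincreasing on $(-\infty,m_a]$ and on $(m_a,\infty)$ separately.

Two nodes $w,w'$ are joined by a unique chain of blocks
$$w=v_0,\ B_1,\ v_1,\ \dots,\ B_h,\ v_h=w',$$
where $h=0$ if $w=w'$. We propagate the upper bound at $w$ along this chain, starting with $p_0:=\pi_w^+$. If $B_j$ is passive, then $p_j$ is $p_{j-1}$ minus the potential drop from $v_{j-1}$ to $v_j$. If $B_j$ is active, then $p_j:=f_{v_{j-1}v_j}(p_{j-1},x)$, where $x$ is the flow from $v_{j-1}$ to $v_j$. We set $U_{ww'}(\ell):=p_h$.

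The next lemma extends the pairwise conditions of Labbé et al. (2020) and Plein et al. (2022) to monotone elements. Its proof is the usual greatest-solution argument for monotone constraints; cf. Jeavons and Cooper (1995).

**Lemma 3.1** *A nomination $\ell$ is feasible if and only if $U_{ww'}(\ell)\ge\pi^-_{w'}$ for all $w,w'\in V$.*

**Proof** If $\pi$ is feasible, induction along the chain gives $\pi_{v_j}\le p_j$, so the condition is necessary.

Conversely, define $\pi_v:=\min_w U_{wv}(\ell)$. Then $\pi_v^-\le\pi_v\le U_{vv}(\ell)=\pi_v^+$. Let $s,t$ be nodes of a passive block. The chains from any node $w$ to $s$ and to $t$ reach this block at the same node. Thus $U_{ws}-U_{wt}$ is the required potential difference for every $w$, and so is $\pi_s-\pi_t$.

Now let $s,t$ be the end nodes of an active element, and choose $w$ with $\pi_s=U_{ws}$. If $w$ lies on the same side of the element as $s$, then $\pi_t\le U_{wt}=f_{st}(\pi_s,x)$. Otherwise,
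$$\pi_t\le U_{wt}\le f_{ts}(U_{wt},-x)=\pi_s\le f_{st}(\pi_s,x).$$
By symmetry, both inequalities in (2) hold. □

Consequently, $b$ is feasible if and only if its *violation*
$$\operatorname{vio}(b):=\max_{w,w'\in V}\Big(\pi^-_{w'}-\inf_{\ell\in N(b)}U_{ww'}(\ell)\Big)$$
is nonpositive. In the model of Plein et al. (2022), this is the optimal value of their bilevel problem; see their Corollary 6.3.

### 3.2 Worst-case nominations

Fix $w\ne w'$ and their chain. After deleting the arcs of $B_1,\dots,B_h$, each component contains exactly one node $v$ of these blocks. Let $d_v$ be the net injection of this component, and let $\beta_v^+$ and $\beta_v^-$ be the total bookings of its entries and exits. As $\ell$ ranges over $N(b)$, the vector $d$ ranges over all vectors with $d_v\in[-\beta_v^-,\beta_v^+]$ and $\sum_v d_v=0$.

Put $W_0:=\{v_0\}$ and $W_j:=V(B_j)\setminus\{v_{j-1}\}$, and define
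$$x_j:=\sum_{i=0}^{j}\sum_{v\in W_i}d_v,\qquad j=-1,\dots,h.$$
Thus $x_{j-1}$ is the flow that enters $B_j$ at $v_{j-1}$. We call $(x,x')$ *admissible at $j$* if
$$-\beta^-(W_j)\le x'-x\le\beta^+(W_j),$$
where $\beta^\pm(W_j):=\sum_{v\in W_j}\beta_v^\pm$. The possible vectors $(x_j)$ form the set
$$X:=\{x:\ x_{-1}=x_h=0,\ (x_{j-1},x_j)\text{ is admissible at }j\text{ for }j=0,\dots,h\}.$$

For a passive block $B_j$ and an admissible pair $(x,x')$, let
$$D_j(x,x'):=\max\Big\{\pi_{v_{j-1}}-\pi_{v_j}:\ d_v\in[-\beta^-_v,\beta^+_v]\text{ for }v\in W_j,\ \sum_{v\in W_j}d_v=x'-x\Big\}.\tag{3}$$
Here $\pi$ denotes the potentials in $B_j$ for the injections $x$ at $v_{j-1}$, $d_{v_j}-x'$ at $v_j$, and $d_v$ elsewhere. This problem involves neither active elements nor other blocks. Define
$$g_j(p;x,x'):=\begin{cases}p-D_j(x,x'),&\text{if }B_j\text{ is passive},\\ f_{v_{j-1}v_j}(p,x),&\text{if }B_j\text{ is active.}\end{cases}$$
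Once $x\in X$ is fixed, the injections on different sets $W_j$ can be chosen independently. Moreover, each $g_j$ is nondecreasing in $p$. Therefore,
$$\inf_{\ell\in N(b)}U_{ww'}(\ell)=\inf_{x\in X}\ g_h\big(\cdots g_1(\pi_w^+;x_0,x_1)\cdots;x_{h-1},x_h\big).\tag{4}$$

**Lemma 3.2** *Let $B_j$ be passive. If $(x,x')\le(y,y')$ are both admissible at $j$, then $D_j(x,x')\le D_j(y,y')$.*

**Proof** Write $s=v_{j-1}$ and $t=v_j$, and let $d$ attain $D_j(x,x')$.

If $y'-y\ge x'-x$, there is $\tilde d\ge d$ within the bounds whose sum is $y'-y$. Passing to $(y,y',\tilde d)$ decreases no injection other than that at $t$. By Lemma 2.4, $\pi_s-\pi_t$ does not decrease.

If $y'-y<x'-x$, there is such a $\tilde d\le d$. Then no injection other than that at $s$ increases. By Lemma 2.4 with reference node $s$, the difference $\pi_t-\pi_s$ does not increase. □

Hence larger flows can only help the TSO by crossing the threshold of a compressor that points from $w$ towards $w'$. We collect these thresholds in the set of *anchors*
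$$\mathcal A:=\{(-1,0),(h,0)\}\cup\{(j-1,m_a):\ B_j\text{ is a compressor }a=(v_{j-1},v_j)\}.$$
Let
$$c(i,j):=\sum_{l=i+1}^{j}\beta^+(W_l)\ \text{ for } i\le j,\qquad c(i,j):=\sum_{l=j+1}^{i}\beta^-(W_l)\ \text{ for } i>j.$$
Every $x\in X$ satisfies $x_j\le x_i+c(i,j)$. The sets of candidate flows
$$X_j:=\{m+c(i,j):\ (i,m)\in\mathcal A\}$$
have at most $|A_{\rm cm}|+2$ elements each.

**Lemma 3.3** *The infimum on the right-hand side of (4) is attained at a point with $x_j\in X_j$ for all $j$.*

**Proof** Let $x\in X$, and let $\mathcal A(x)$ consist of the anchors $(i,m)$ with $x_i\le m$. This set contains $(-1,0)$ and $(h,0)$. Define
$$\bar x_j:=\min\{m+c(i,j):\ (i,m)\in\mathcal A(x)\}\in X_j.$$
Then $\bar x\ge x$, and $\bar x_i\le m$ for all $(i,m)\in\mathcal A(x)$. In particular, $\bar x_{-1}=\bar x_h=0$. Each sequence $j\mapsto m+c(i,j)$ has admissible increments, and this property is preserved under pointwise minima. Thus $\bar x\in X$.

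For every anchor $(i,m)$, we have $\bar x_i\le m$ if and only if $x_i\le m$. Lemma 3.2 and the monotonicity properties of $f_{st}$ therefore give
$$g_j(p;\bar x_{j-1},\bar x_j)\le g_j(p;x_{j-1},x_j)\quad\text{for all } j \text{ and } p.$$
Since each $g_j$ is nondecreasing in $p$, the objective value of $\bar x$ is at most that of $x$. There are only finitely many points $\bar x$, so the claim follows. □

**Theorem 3.4** *Suppose that Assumption 1 holds and that all active elements are monotone. Then $\operatorname{vio}(b)$ can be computed with $O(|V|^3(|A_{\rm cm}|+1)^2)$ evaluations of the functions $F_a$ and of the passive problems (3), together with polynomially many arithmetic operations and comparisons.*

**Proof** A pair $w=w'$ contributes $\pi_w^--\pi_w^+$. For $w\ne w'$, assign the label $P_0(x):=\pi_w^+$ to every $x\in X_0$ for which $(0,x)$ is admissible at $0$. For $j=1,\dots,h$ and $x'\in X_j$, set
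$$P_j(x'):=\min\{g_j(P_{j-1}(x);x,x'):\ x\in X_{j-1}\text{ is labeled and }(x,x')\text{ is admissible at }j\}.$$
If this set is empty, $x'$ remains unlabeled. Because $g_j$ is nondecreasing in $p$, induction shows that $P_j(x')$ is the smallest value of the first $j$ compositions in (4) over all admissible candidate sequences ending in $x'$. By Lemma 3.3, $P_h(0)$ equals (4). Each of the fewer than $|V|^2$ pairs requires at most $h(|A_{\rm cm}|+2)^2$ evaluations, and $h<|V|$. □

Backtracking through the labels, together with maximizers in (3), yields a worst-case nomination.

### 3.3 Polynomial-time algorithms

It remains to solve (3). For the Weymouth law, we follow Labbé et al. (2021) in reducing the problem to a fixed number of real variables. Their reduction is for one cycle, whereas the following one applies to any fixed cycle rank. We use that first-order sentences over the reals with a fixed number of variables and rational polynomials of fixed degree can be decided in polynomial time (Renegar 1992).

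**Lemma 3.5** *Fix $k\ge1$ and consider the Weymouth law. Let $B_j$ be a passive block of cycle rank between $1$ and $k$, and let $(x,x')$ be rational and admissible. One can compute in polynomial time an existential formula $\Psi(\delta)$, with $O(k)$ variables and polynomials of degree at most two, that defines the set of objective values attained in (3).*

**Proof** Let $K$ consist of $v_{j-1}$, $v_j$, and the nodes of degree at least three in $B_j$. All degrees in $B_j$ are at least two, and their excesses over two sum to at most $2k-2$. Hence $|K|\le2k$. The block decomposes into at most $3k-1$ paths that meet $K$ exactly in their end nodes.

Consider one such path with $n$ pipes. Since $\varphi$ is odd, we may orient them along the path. Their flows satisfy $y_{i+1}-y_i\in[-\beta_i^-,\beta_i^+]$, where $\beta_i^\pm$ are the bounds of the $i$th interior node. Prescribe $y_1=\alpha$ and $y_n=\omega$. The set of possible vectors $y$ is convex, and it is nonempty if and only if
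$$-\sum_i\beta_i^-\le\omega-\alpha\le\sum_i\beta_i^+.$$
In this case, it has the least and greatest elements
$$\underline y_i=\max\Big\{\alpha-\sum_{l<i}\beta_l^-,\ \omega-\sum_{l\ge i}\beta_l^+\Big\},\qquad \overline y_i=\min\Big\{\alpha+\sum_{l<i}\beta_l^+,\ \omega+\sum_{l\ge i}\beta_l^-\Big\}.$$
As $\varphi$ is continuous and increasing, the attainable potential drops along the path form exactly the interval
$$\Big[\sum_i\Lambda_i\varphi(\underline y_i),\ \sum_i\Lambda_i\varphi(\overline y_i)\Big].$$
Both end points are quadratic polynomials in $(\alpha,\omega)$ on each of the $O(n^2)$ faces of an arrangement of $O(n)$ lines. Membership in this interval therefore has a quantifier-free description of polynomial size.

The variables of $\Psi$ are the pairs $(\alpha,\omega)$ of all paths, and the potentials and injections on $K$. We require the above conditions for each path, the injection bounds and flow conservation on $K$, and $\delta=\pi_{v_{j-1}}-\pi_{v_j}$. Different paths have no common interior node, so these conditions are necessary and sufficient. □

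**Theorem 3.6** *Suppose that Assumption 1 holds and that all active elements are affine. Let $k$ be fixed.*

1. *For the linear law, $\operatorname{vio}(b)$ can be computed in polynomial time.*
2. *For the Weymouth law and networks of cycle rank at most $k$, the feasibility of a booking can be decided in polynomial time.*
3. *For the Weymouth law and networks whose blocks have cycle rank at most $k$, the value $\operatorname{vio}(b)$ can be computed up to an additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof** We run the algorithm of Theorem 3.4. All candidate flows are rational numbers of polynomial size.

(1) Problem (3) is a linear program. Each label results from at most $|V|$ affine maps with coefficients of polynomial size, so it has polynomial size.

(2) If $B_j$ is a single pipe $a$, then $D_j(x,x')=\Lambda_a\varphi(x)$ is rational. A chain contains at most $k$ passive blocks of positive cycle rank. We store each label as a rational affine combination of at most $k$ values $D_j(x,x')$, with coefficients of polynomial size. By Lemma 3.5, each of these values is the unique $\delta$ that satisfies
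$$\Psi(\delta)\wedge\forall\delta'\,(\Psi(\delta')\Rightarrow\delta'\le\delta).$$
Comparing a label with another label or with a rational number thus amounts to a sentence with $O(k^2)$ variables. This includes the sign test needed to evaluate $F_a$. All comparisons can be made in polynomial time.

(3) Flows in passive blocks are acyclic, so all values used satisfy $|D_j|\le\sum_a\Lambda_a(2\sum_u b_u)^2$. By Lemma 3.5 and bisection, they can be computed up to an error $\varepsilon'$ in time polynomial in the input size and $\log(1/\varepsilon')$. The maps $g_j$ are Lipschitz in $p$ with constant $1$ or $1+\gamma_a$. Hence the final error is at most $|V|\varepsilon'\prod_a(1+\gamma_a)$, and we choose $\varepsilon'$ to make this at most $\varepsilon$. □

Part 2 contains all trees, and Part 3 contains all cactus networks whose active elements are bridges.

## 4 One compressor on the only cycle

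On a bridge, the TSO can vary the potential increase of a compressor continuously from zero. On a cycle, the TSO can also reach the flow threshold by circulating gas, but this may require a large potential increase. The resulting gap in the operating range destroys the first two parts of Theorem 3.6.

**Theorem 4.1** *For both pipe laws, deciding the feasibility of a booking is coNP-hard on networks with additive compressors, no control valves, and exactly one cycle, which contains exactly one compressor.*

**Proof** We reduce from the NP-complete Subset Sum problem (Garey and Johnson 1979). Given positive integers $c_1,\dots,c_n,T$, it asks for a set $S$ with $c(S):=\sum_{i\in S}c_i=T$. Put $H:=T+n^2\sum_ic_i$.

*Construction.* We build a path from an inner node $z_0$ to a node $z_n$. Its $i$th segment leads from $z_{i-1}$ to $z_i$ and consists of the following arcs, in this order:

1. a compressor in the direction of the path, with $\Delta^+=3H$;
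2. a compressor against the direction of the path, with $\Delta^+=3H$, after which the path reaches an entry $e_i$;
3. a pipe with coefficient $c_i$;
4. a compressor in the direction of the path, with $\Delta^+=c_i/2$, which ends in the exit $z_i$.

All these compressors have threshold $0$, and all entries and exits have booking $1$. The cycle consists of a further inner node $o$, a compressor $(o,z_0)$ with threshold $1$ and $\Delta^+=3H$, and a pipe $(z_0,o)$ with coefficient $T+H$.

With $\Omega:=(6n+5)H$, we fix $\pi_o=\Omega+1$ and choose the bounds at $z_n$ so that they express
$$-H\le\pi_o-\pi_{z_n}\le T/2-1/4.\tag{5}$$
All other nodes have bounds $[1,2\Omega+1]$. No flow on the path exceeds $n$ in absolute value, so no potential differs from $\pi_o$ by more than $\Omega$. These other bounds are thus redundant.

*The choices of the TSO.* Both arcs of the cycle carry the same flow $q$, and $\Delta:=\pi_{z_0}-\pi_o=(T+H)\varphi(q)$. Hence the attainable values of $\Delta$ are exactly $\{0\}\cup(T+H,3H]$.

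Fix a nomination. Let $y_i$ be the flow on the first two arcs of segment $i$ and $x_i$ the flow on its last two arcs, both in the direction of the path. The pipes of the path cause the drop $P:=\sum_ic_i\varphi(x_i)\in[-H,H]$. The attainable values of $D:=\pi_{z_0}-\pi_{z_n}$ form the interval $[\underline D,\overline D]$ with
$$\underline D=P-3H\,|\{i:y_i>0\}|-\frac12\sum_{i:\,x_i>0}c_i,\qquad \overline D=P+3H\,|\{i:y_i<0\}|.$$
Condition (5) reads $-H\le D-\Delta\le T/2-1/4$.

Since $\overline D\ge-H$, it can be met with $\Delta=0$ if and only if $\underline D\le T/2-1/4$. Meeting it with $\Delta>T+H$ requires $\overline D>T$. This is also sufficient, because we can then take $D=\min\{\overline D,2H\}\ge\underline D$ and $\Delta=D+H$. Therefore, the nomination is infeasible if and only if
$$\underline D>T/2-1/4\quad\text{and}\quad\overline D\le T.\tag{6}$$

*Correctness.* Suppose that $c(S)=T$. Nominate one unit at $e_i$ and $z_i$ for $i\in S$, and zero elsewhere. Then $\overline D=T$ and $\underline D=T/2$, so (6) holds.

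Conversely, suppose that (6) holds. A positive $y_i$ would give $\underline D\le-2H$, and a negative one would give $\overline D\ge2H>T$. Thus all $y_i$ vanish, and $x_i=\ell_{e_i}\in[0,1]$. For $S:=\{i:x_i>0\}$, we obtain $P\le\min\{T,c(S)\}$ and hence
$$T/2-1/4<P-c(S)/2\le\min\{T-c(S)/2,\ c(S)/2\}.$$
It follows that $|c(S)-T|<1/2$, i.e., $c(S)=T$. So the booking is infeasible if and only if the Subset Sum instance is solvable. □

## 5 One compressor and the second level of the polynomial hierarchy

We now consider the Weymouth law and reduce from the following $\Pi_2^p$-complete problem (Stockmeyer 1976; Wrathall 1976). Given nonempty clauses $C_1,\dots,C_r$ in Boolean variables $X_1,\dots,X_n,Y_1,\dots,Y_n$, decide whether
$$\forall X\ \exists Y:\quad C_1\wedge\dots\wedge C_r.\tag{7}$$
We first express (7) by a function of two real numbers. We then construct a pipe network that evaluates this function, with the nomination and the compressor setting as its arguments.

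### 5.1 A problem in two real variables

Put $M:=2n+5$, $\lambda:=2^{-(n+2)}$, and $\Delta^+:=1/(1-\lambda/2)\le2$. For real numbers $\xi,\Delta\ge0$, define
$$s_1:=2\xi-\Delta,\qquad s_{i+1}:=2|s_i|-\Delta.$$
These are homogenized iterates of the tent map, a standard way to obtain exponentially many oscillations from few operations; see, e.g., Telgarsky (2016). We assign the value $s_{i+2}$ to the literal $X_i$ and the value $s_{n+5+i}$ to the literal $Y_i$. Negated literals get the negative of these values. Writing $\operatorname{val}(l)$ for the value of a literal $l$, we set
$$\Phi(\xi,\Delta):=\min\Big\{\Delta,\ 2^M\max\Big\{\tfrac34\Delta-\xi,\ \min_{j}\max_{l\in C_j}\operatorname{val}(l)\Big\}\Big\}.$$
The idea is that a nearly fixed $\Delta$ leaves the leading digits of $\xi/\Delta$ to the player choosing $\xi$. The player choosing $\Delta$ still controls the trailing digits.

**Lemma 5.1**

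1. *If (7) is true, then for every $\xi\in[0,1]$ there is $\Delta\in[1,\Delta^+]$ with $\Phi(\xi,\Delta)\ge1$.*
2. *If (7) is false, then there is $\xi\in[0,1]$ with $\Phi(\xi,\Delta)\le1-\lambda/2$ for all $\Delta\in[0,\Delta^+]$.*

**Proof** For $\Delta>0$ and $t=\xi/\Delta\in[0,1]$, we have $s_i=\Delta\tau_i(t)$, where $\tau_1=2t-1$ and $\tau_{i+1}=2|\tau_i|-1$. Call the intervals $[j2^{-i},(j+1)2^{-i}]\subseteq[0,1]$ with integer $j$ the *cells of level $i$*. By induction, $\tau_{i+1}$ maps every cell of level $i$ affinely onto $[-1,1]$. This has three consequences.

- The functions $\tau_1,\dots,\tau_i$ have constant nonzero signs on the interior of a cell of level $i$.
- Within such a cell, every sign pattern of $\tau_{i+1},\dots,\tau_j$ occurs on some cell of level $j$.
- At the midpoint of a cell of level $M$, we have $|\tau_i|\ge2^{-M}$ for all $i\le M$.

We read a positive sign as "true".

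(1) If $\xi\le1/2$, then $\Phi(\xi,1)=1$. Otherwise, as $\Delta$ ranges over $[1,\Delta^+]$, the ratio $t$ ranges over $[(1-\lambda/2)\xi,\xi]$. This interval has length at least $\lambda/4$ and thus contains a cell of level $n+5$. The cell determines an assignment $X$. It contains a cell of level $M$ that encodes an assignment $Y$ such that $(X,Y)$ satisfies all clauses. Choose $\Delta$ so that $t$ is the midpoint of the latter cell. Then every clause has a literal of value at least $2^{-M}\Delta$, so $\Phi(\xi,\Delta)=\Delta\ge1$.

(2) Let $X$ be an assignment without a satisfying $Y$. Choose a cell $I\subseteq[3/4,1]$ of level $n+2$ that encodes $X$, and let $\xi$ be its midpoint. The length of $I$ is $\lambda$.

If $t\in I$ and all of $\tau_1(t),\dots,\tau_M(t)$ are nonzero, then some clause has only negative literal values. By continuity, $\Phi\le0$ whenever $\xi/\Delta\in I$. For $\Delta\in[1-\lambda/2,\Delta^+]$, we use $\xi\le1-\lambda/2$ to obtain
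$$\xi-\lambda/2\le(1-\lambda/2)\,\xi\le\frac{\xi}{\Delta}\le\frac{\xi}{1-\lambda/2}\le\xi+\lambda/2.$$
Hence $\Phi(\xi,\Delta)\le0$ for these $\Delta$. For smaller $\Delta$, we have $\Phi(\xi,\Delta)\le\Delta<1-\lambda/2$. □

A *program of width $W$* acts on registers $y\in\mathbb R^W$, which initially contain $(\xi,\Delta,0,\dots,0)$. Each instruction is either $y\leftarrow Cy$ with a rational matrix $C$, or $y_j\leftarrow|y_j|$. The output is the final value of $y_1$.

The function $\Phi$ has a program of width six and polynomial size. Two registers keep $\xi$ and $\Delta$. A third one recomputes $s_i$ for each literal, and two more hold the running maximum and minimum. The last one is used to evaluate maxima and minima by $(y+y'\pm|y-y'|)/2$.

### 5.2 Evaluating programs with pipes

Let $\psi(z):=\operatorname{sgn}(z)\sqrt{|z|}$ be the inverse of $\varphi$. A node that is joined by three equal pipes to nodes with potentials $p_1,p_2,p_3$, and to nothing else, takes the potential $z=\operatorname{star}(p_1,p_2,p_3)$ defined by
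$$\psi(z-p_1)+\psi(z-p_2)+\psi(z-p_3)=0.$$
This function commutes with translations and with scalings. It is the only nonlinear operation that we need. Three-terminal networks are known to admit no reduction to bounded size (Klimm et al. 2023), and Chen (2026) uses finite differences of three-arm stars to bound the size of approximate reductions. Here, a first difference of stars gives the absolute value.

**Lemma 5.2** *Let $h\in(0,1]$, $\kappa:=h^2/32$, $\rho\ge0$, and $\nu_\rho(y):=y-\operatorname{star}(-\rho,y,\rho)$. For $|y|\le\rho$, we have*
$$\left|\frac{\nu_\rho(\kappa(y+h\rho))-\nu_\rho(\kappa(y-h\rho))}{4h\kappa^2}-|y|\right|\le h\rho.\tag{8}$$

**Proof** The case $\rho=0$ is trivial, and by scaling we may assume $\rho=1$. For $y\in[0,1]$, the value $z=\operatorname{star}(-1,y,1)$ lies in $[0,y]$ and satisfies $\sqrt{y-z}=\sqrt{1+z}-\sqrt{1-z}$. Hence
$$\nu_1(y)=y-z=2-2\sqrt{1-z^2}\in[z^2,\ z^2+z^4].$$
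In particular, $y-z\le2y^2$, and thus $0\le y^2-z^2\le4y^3$. Since $\nu_1$ is odd, we obtain
$$\big|\nu_1(y)-y|y|\big|\le4|y|^3\qquad\text{for }|y|\le1.$$
Both arguments of $\nu_1$ in (8) have absolute value at most $2\kappa$. The fraction in (8) therefore differs by at most $64\kappa^3/(4h\kappa^2)=h/2$ from
$$\frac{(y+h)|y+h|-(y-h)|y-h|}{4h}.$$
This expression equals $|y|$ if $|y|\ge h$, and it equals $|y|+(h-|y|)^2/(2h)$ otherwise. So it differs from $|y|$ by at most $h/2$. □

Two obstacles remain. Pipes can only average potentials, and later parts of a network influence earlier ones. We overcome the first by storing numbers as small deviations from the potential of a reference node. For the second, we let the resistances grow geometrically. The latter idea also appears in Scellier and Mishra (2023), who approximate neural networks by circuits of resistors, diodes, and amplifiers. We have neither diodes nor amplifiers, and we need exponential accuracy at polynomial size.

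**Proposition 5.3** *Fix $W$. Given a program of width $W$ that computes a function $\Phi$, and a rational $\eta\in(0,1)$, one can construct in polynomial time a network with Weymouth pipes, two distinct nodes $v_0,v_1$, and a rational $\varepsilon\in(0,1]$ as follows. The network has one entry $e$, one exit $o$, and a compressor $(o,c)$ as its only active element. Its maximum degree and treewidth are bounded in terms of $W$. For every load $\ell=\ell_e=\ell_o\in[0,1]$ and every $\Delta\in[0,2]$, Constraints (1a) and (1b) have a unique solution with $\pi_o=0$ and $\pi_c=\Delta$. In this solution:*

1. *all potentials lie in $[0,2]$;*
2. *the flow through the compressor is positive if $\Delta\ge1$;*
3. *$|\pi_{v_1}-\pi_{v_0}-\varepsilon\,\Phi(\ell^2,\Delta)|\le\varepsilon\eta$.*

**Proof** We write $\xi:=\ell^2$ and proceed in four steps.

*Step 1: Replacing absolute values by stars.* Let $L\ge1$ be the number of instructions. Let $R\ge1$ be an integer that bounds the absolute row sums of all matrices. Put
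$$\rho:=2R^L(\xi+\Delta),\qquad h:=\frac{\eta}{12LR^{2L}}.$$
All register values of the program have absolute value at most $\rho/2$.

We add an initial linear instruction that stores $\rho$ in a new register. We then replace each absolute value by the fraction in (8). With a constant number of additional registers, this takes a linear instruction, two instructions that write the star of three distinct registers into a fourth one, and another linear instruction.

We claim that, after simulating $i$ original instructions, the error in each original register is at most $iR^ih\rho$. This bound is at most $\rho/2$, so Lemma 5.2 applies to the next absolute value. A linear instruction multiplies the error bound by at most $R$, and an absolute value adds at most $h\rho$. The claim follows by induction. Since $\xi+\Delta\le3$, the output $\tilde\Phi$ of the new program satisfies
$$|\tilde\Phi(\xi,\Delta)-\Phi(\xi,\Delta)|\le LR^Lh\rho\le\eta/2.\tag{9}$$

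*Step 2: An idealized network.* We start with the nodes $o,e,c$ and assign the *ideal potentials* $p_o=0$, $p_e=\xi$, and $p_c=\Delta$. We then add inner nodes one at a time. Each has two or three distinct earlier nodes as *parents*, and is of one of two types.

- A *divider* with parents $i,i'$ and a rational weight $\alpha\in(0,1)$ has the ideal potential $\alpha p_i+(1-\alpha)p_{i'}$.
- A *star node* has three parents, and its ideal potential is the star of theirs.

Nodes $v_0,\dots,v_m$ *represent* registers $y_1,\dots,y_m$ at scale $\varepsilon$ if $p_{v_i}-p_{v_0}=\varepsilon y_i$ for all $i$ and all inputs. Initially, $o,e,c$ represent $(\xi,\Delta)$ at scale $1$. A star instruction is carried out by one star node and leaves the scale unchanged.

Now consider a linear instruction with a matrix $C\in\mathbb Q^{m'\times m}$; the first one has $m=2$. Extend $C$ by a zero row with index $0$ and by a column with entries $C_{j0}:=-\sum_{i\ge1}C_{ji}$. Define
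$$\theta:=\frac1{2(m+1)(1+\max_{j,i}|C_{ji}|)},\qquad\alpha_{ji}:=\frac1{m+1}+\theta C_{ji}.$$
For each $j$, the numbers $\alpha_{j0},\dots,\alpha_{jm}$ are positive and sum to one. A sequence of $m$ dividers therefore produces a node $v_j'$ with ideal potential $\sum_i\alpha_{ji}p_{v_i}$. Then
$$p_{v_j'}-p_{v_0'}=\theta\sum_{i=1}^mC_{ji}\,(p_{v_i}-p_{v_0})=\theta\varepsilon\,(Cy)_j.$$
So $v_0',\dots,v'_{m'}$ represent the new registers at scale $\theta\varepsilon$.

After the last instruction, we have nodes $v_0,v_1$ with
$$p_{v_1}-p_{v_0}=\varepsilon\,\tilde\Phi(\xi,\Delta).\tag{10}$$
The number $J$ of added nodes, the size of all weights, and the size of $\varepsilon$ are polynomially bounded. Each linear instruction renews all representing nodes, and at most two star instructions are consecutive. Hence every parent is created a bounded number of positions before its child. This bounds the degree and the treewidth of the network built in the next step.

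*Step 3: The pipe network.* Number the added nodes by $1,\dots,J$ in their order of creation. For a star node $j$, set $\mu_{ji}:=1$ for each parent $i$. For a divider $j$ with parents $i,i'$ and weight $\alpha$, set $\mu_{ji}:=1-\alpha$ and $\mu_{ji'}:=\alpha$. In both cases, $p_j$ is the unique zero of
$$z\mapsto\sum_{i\text{ parent of }j}\mu_{ji}^{-1/2}\,\psi(z-p_i).\tag{11}$$
This zero lies between the smallest and the largest $p_i$. It is nondecreasing in each $p_i$ and commutes with translations. Thus it is 1-Lipschitz in the parent potentials with respect to the maximum norm.

Choose integers $\Gamma\geq 1$ and $K$ of polynomial size with
$$\mu_{ji}\ge\Gamma^{-2}\ \text{ for all }j,i,\qquad K\ge\frac{24J(J+1)\Gamma}{\varepsilon\eta}.$$
We join each node $j$ to each of its parents $i$ by a pipe with coefficient $K^{2j}\mu_{ji}$. We also add the pipes $(e,o)$ and $(c,o)$ with coefficient $1$, and the compressor $(o,c)$. All coefficients have polynomial size.

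Given $\pi_o=0$ and $\pi_c=\Delta$, flow conservation at the remaining nodes is the optimality condition of the strictly convex and coercive function
$$\frac23\sum_{a=(u,v)\in A_{\rm pipe}}\Lambda_a^{-1/2}|\pi_u-\pi_v|^{3/2}-\ell\,\pi_e.$$
It therefore has a unique solution. Conservation at $c$ determines the flow through the compressor, and conservation at $o$ follows by summation.

A nonempty set of all nodes with negative potential would have positive net inflow, although it does not contain $o$ or $c$. This is impossible. Likewise, a nonempty set of all nodes with potential above $2$ would have positive net outflow and would thus contain $e$. Its net outflow would then be at least $\psi(\pi_e)>1\ge\ell$, which is impossible as well. This proves (1).

*Step 4: Actual and ideal potentials.* Put $\delta:=2J\Gamma/K<1$. By (1), a pipe between node $j$ and one of its parents carries a flow of absolute value at most $2\Gamma K^{-j}$. The total flow between node $j$ and its children is thus at most $\delta K^{-j}$ in absolute value. For each of $e$ and $c$, it is at most $\delta$.

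It follows that the compressor carries at least $\sqrt\Delta-\delta$, which proves (2). It also follows that $|\sqrt{\pi_e}-\ell|\le\delta$, and hence $|\pi_e-p_e|\le3\delta$.

Multiplying the conservation equation at node $j$ by $K^j$ gives
$$\Big|\sum_{i\text{ parent of }j}\mu_{ji}^{-1/2}\,\psi(\pi_j-\pi_i)\Big|\le\delta.$$
All difference quotients of $\psi$ on $[-2,2]$ exceed $1/3$, and $\mu_{ji}\le1$. So $\pi_j$ is within $3\delta$ of the zero of (11) for the actual parent potentials. By the Lipschitz property and induction,
$$|\pi_j-p_j|\le3(j+1)\delta\le\varepsilon\eta/4.$$
Together with (9) and (10), this proves (3). □

### 5.3 Hardness and its consequences

**Theorem 5.4** *For the Weymouth law, deciding the feasibility of a booking is $\Pi_2^p$-hard. This holds for networks of bounded degree and bounded treewidth with one entry and one exit, whose only active element is an additive compressor with threshold zero.*

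**Proof** Apply Proposition 5.3 to the function $\Phi$ of Sect. 5.1 with $\eta:=\lambda/8$. The compressor gets threshold $0$ and the range $\Delta^+$ of Sect. 5.1. We book $b_e=b_o=1$. All potential bounds are $[1,5]$, except for
$$\pi^+_{v_0}:=3,\qquad\pi^-_{v_1}:=3+\varepsilon(1-\lambda/4).$$

Suppose that (7) is true, and let $\ell\in[0,1]$. By Lemma 5.1, there is $\Delta\in[1,\Delta^+]$ with $\Phi(\ell^2,\Delta)\ge1$. In the corresponding solution, the compressor flow is positive, so (1c) holds. Moreover, $\pi_{v_1}-\pi_{v_0}\ge\varepsilon(1-\lambda/8)$. Shift all potentials so that $\pi_{v_0}=3$. They then lie in $[1,5]$, and the lower bound at $v_1$ holds. Thus the booking is feasible.

Suppose that (7) is false. Take $\xi$ from Lemma 5.1 and nominate $\ell=\sqrt\xi$. Up to a shift, every solution of (1a)–(1c) is the solution in Proposition 5.3 for some $\Delta\in[0,\Delta^+]$. It therefore satisfies
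$$\pi_{v_1}-\pi_{v_0}\le\varepsilon(1-\lambda/2+\lambda/8)<\varepsilon(1-\lambda/4)=\pi_{v_1}^--\pi^+_{v_0}.$$
This contradicts (1e), so the booking is infeasible. □

Let $\exists\mathbb R$ be the class of problems that reduce in polynomial time to the solvability of polynomial systems over the reals; see Schaefer and Štefankovič (2022).

**Corollary 5.5** *Suppose that a polynomial-time algorithm maps every instance of the class in Theorem 5.4 to a list of systems of polynomial equations and inequalities in continuous and binary variables, such that the booking is infeasible if and only if one of the systems is solvable. Then $\Sigma_2^p\subseteq\exists\mathbb R$. If all systems are linear, the polynomial hierarchy collapses to NP.*

**Proof** By Theorem 5.4, infeasibility is $\Sigma_2^p$-hard. The algorithm would place it in $\exists\mathbb R$, and in NP if the systems are linear. □

The characterizations of Labbé et al. (2020) and Plein et al. (2022) are of this form. Unless the unexpected inclusion $\Sigma_2^p\subseteq\exists\mathbb R$ holds, they cannot be extended to all networks with a single compressor.

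We close by noting that the nonlinearity in Theorem 5.4 is essential. Linearizing the pipe law removes this source of hardness.

**Proposition 5.6** *For the linear law and a fixed number $k$ of additive active elements in arbitrary positions, the feasibility of a booking can be decided in polynomial time.*

**Proof** For a set $S$ of active elements, let $N_S$ consist of the nominations that can be transported with $q_a>m_a$ on $S$ and with equal end potentials on all other active elements. The feasible nominations are the union of these $2^k$ sets.

Given $\ell$, all flows and potentials are linear functions of $\ell$, of the $k$ flows on the active elements, and of one potential per component of $(V,A_{\rm pipe})$, subject to one balance equation per component. So $N_S$ is the projection of a linear system along at most $2k+1$ variables. Fourier–Motzkin elimination describes it in polynomial time by strict and weak linear inequalities.

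The booking is infeasible if and only if one can select an inequality for every $S$ such that some $\ell\in N(b)$ violates all selected inequalities. There are polynomially many selections, and each can be tested by linear programming. □

## 6 Conclusion

If no active element lies on a cycle, flow thresholds and monotone operating ranges can be handled by dynamic programming. What remains are passive problems on single blocks. For affine elements, this makes booking validation polynomial for linear flows and for Weymouth flows with fixed cycle rank. Both cases become coNP-hard with one compressor on the only cycle. For Weymouth flows with unbounded cycle rank, a single compressor already makes the problem hard for the second level of the polynomial hierarchy.

Several questions remain open. Both reductions use exponentially large coefficients, and that of Theorem 5.4 has an exponentially small gap. They do not exclude efficient methods for moderate accuracy, and we do not show membership in $\Pi_2^p$. We also do not know the complexity for Weymouth flows if both the cycle rank and the number of active elements are fixed and some element lies on a cycle. For cactus networks, our algorithm reaches any prescribed accuracy, but an exact decision would require comparing long sums of algebraic numbers. Finally, the dynamic program has not been implemented. It can be combined with any solver for the passive problems (3), which makes it a natural candidate for a computational study.
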